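\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Main Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\Lasso}{\mathtt{Lasso}}
\newcommand{\FQI}{\mathtt{FQI}}
\newcommand{\Explore}{\mathtt{Explore}}
\DeclareMathOperator{\clip}{clip}
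\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning $\ell_1$-Bounded Linear MDPs in Polynomial Time\\ with Optimal Dependence on Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $\ell_1$-bounded linear Markov decision process (MDP), rewards and transitions are linear in $d$ known features, with coefficients of total $\ell_1$ norm at most $C$. Sparse linear MDPs are a special case. Golowich, Moitra and Rohatgi showed that an $\ep$-optimal policy can be learned in polynomial time from a number of episodes logarithmic in $d$. Their parameter settings use on the order of $\ep^{-55}$ episodes.

Under the same assumptions, we give a polynomial-time algorithm that uses $\widetilde O(H^9A^{10}C^8\ep^{-4}\log d)$ episodes, where $H$ is the horizon and $A$ is the number of actions. We also show that in high dimension $\Omega(H^4C^3\ep^{-4}\log d)$ episodes are necessary, even with unlimited computation. Thus the optimal dependence on accuracy and dimension is attained in polynomial time, up to factors polylogarithmic in $1/\ep$ and $\log d$. The algorithm runs online learning over a convex set of linear exploration bonuses, each of which comes with a certificate of validity.
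\end{abstract}

\section{Introduction}

An agent in episodic reinforcement learning (RL) must gather its own data. When the state space is too large to enumerate, the agent needs a model that lets it generalize across states. It also needs an algorithm that decides where to go next using little data and little computation. Few models are known to permit all of this at once.

\paragraph{Linear MDPs.} One such model is the linear MDP \cite{JYWJ20}, in which rewards and transition probabilities are linear in a known $d$-dimensional feature map. The standard algorithms need $\poly(d)$ episodes, so a designer who is unsure which features matter pays for every candidate that is included.

\subsection{Model}

\paragraph{Many features, small coefficients.} In a \emph{$k$-sparse} linear MDP only $k$ unknown features are relevant. We work in the more general \emph{$\ell_1$-bounded} model of Golowich, Moitra and Rohatgi \cite{GMR24}, where the features are bounded and the coefficients have total $\ell_1$ norm at most $C$ (Definition~\ref{def:model}). Nothing is assumed about reachability or about covariance matrices.

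In the corresponding regression problem, the Lasso reaches root-mean-square error $\ep$ from $O(\ep^{-4}\log d)$ samples when $C$ is fixed. This gives a natural benchmark.

\begin{question}
Can an $\ell_1$-bounded linear MDP be learned in polynomial time at the Lasso rate $\ep^{-4}\log d$? Can any algorithm do better?
\end{question}

\paragraph{Prior work.} The guarantees of \cite{HLSW21,ZWL23,KIZ24} for sparse linear MDPs depend on eigenvalue conditions. The main theorem of \cite{GMR24} removed such conditions, with polynomial running time and $\poly(C,A,H,\ep^{-1},\log(d/\delta))$ episodes. To our knowledge it is the best published polynomial-time guarantee for this model. Its polynomial is left implicit and was not optimized. The parameter settings in the full version give on the order of $\ep^{-3}$ phases, each using on the order of $\ep^{-52}$ episodes.

\subsection{Main result}

We answer both parts of the question. Throughout, $\widetilde O$ hides factors polylogarithmic in $H$, $A$, $C$, the inverse accuracy, and $\log(2d/\delta)$.

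\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
There is an algorithm that, in any $\ell_1$-bounded linear MDP with bound $C$, outputs an $\ep$-optimal policy with probability at least $1-\delta$ after
\[
\widetilde O\left(\frac{H^9A^{10}C^8\log(2d/\delta)}{\ep^4}\right)
\]
episodes. Its running time is $\poly(d,C,A,H,\ep^{-1},\log(1/\delta))$.
\end{theorem}

The exploration is reward-free: the same data suffice to optimize every $\ell_1$-bounded linear reward simultaneously. For a $k$-sparse linear MDP with coefficient bound $B$, the factor $C^8$ can be replaced by $k^8B^6$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
If $d$ is at least polynomial in $CH/\ep$ and at most exponential in $(H/\ep)^2$, and $H\ge2\log_2C+2$, then every algorithm needs $\Omega(H^4C^3\ep^{-4}\log d)$ episodes. This holds even with two actions.
\end{theorem}

For fixed $H,A,C$, the minimax sample complexity in this range is therefore $\widetilde\Theta(\ep^{-4}\log d)$, and it is attained in polynomial time. Two gaps remain. The exponents of $H$, $A$ and $C$ in the two theorems do not match. Also, our hard instances have sparsity growing with $1/\ep$. For fixed sparsity, inefficient algorithms achieve the rate $\ep^{-2}$ \cite{JKALS17}, and we do not determine whether efficient ones can.

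\paragraph{Our techniques.} We keep an idea of \cite{GMR24}: to cover step $h+2$, it suffices to predict, from step $h$, the action-averaged feature vector at step $h+1$. Like them, we make this prediction by coordinatewise Lasso and express it through importance-weighted sample states. They use these ingredients to build an \emph{emulator} of the transitions, which they then cover greedily.

We use the same ingredients to define a convex set of \emph{linear bonuses}. Every member of the set bounds the probability of reaching poorly covered states two steps later. Some unknown member is small along the learner's own trajectories, and an online learner competes with that member. Since bonuses and value functions stay in a fixed class of low complexity, all regressions can share one growing dataset.

\subsection{Application: Block MDPs}

Consider a block MDP with observations in $\{0,1\}^N$ and $s$ latent states, whose unknown decoder is a decision tree of depth $\log_2s$. The feature map of \cite{GMR24} makes it an $\ell_1$-bounded linear MDP, so their guarantee for this problem improves as well (see Appendix~\ref{app:examples}).

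\begin{corollary}\label{cor:tree}
With probability at least $1-\delta$, an $\ep$-optimal policy for such a block MDP can be learned from $\widetilde O(H^9A^{16}s^8\ep^{-4}\log(2N/\delta))$ episodes, in time $\poly((2N)^{\log s},A,H,\ep^{-1},\log(1/\delta))$.
\end{corollary}

\subsection{Additional related work}

\paragraph{Coverability.} Xie et al.\ \cite{XFBJK23} analyzed global optimism in MDPs whose occupancies are dominated by a single measure. Their algorithm is not known to be efficient here, but our potential argument is a variant of theirs. Amortila, Foster and Krishnamurthy \cite{AFK24} introduced policy covers that control the second moment of the density ratio. Our notion of cover combines this with the recursively clipped occupancies of Huang, Chen and Jiang \cite{HCJ23}.

\paragraph{Oracle-efficient algorithms.} Low-rank MDPs can be learned with a representation-learning oracle \cite{MBFR23} or a maximum-likelihood oracle \cite{HC26}. Neither oracle is known to be implementable in polynomial time in our model. The bonus of Huang and Cheng \cite{HC26} is related to ours. It also measures novelty through next-state test functions and is capped over a trajectory, but it is computed from a fitted transition model.

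\paragraph{Linear exploration rewards.} Fan \cite{Fan26} extracts linear exploration rewards from a convex set under linear Bellman completeness. That construction uses a barycentric spanner and takes $\poly(d)$ episodes.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:cover} constructs a policy cover, Section~\ref{sec:learn} deduces Theorem~\ref{thm:intro}, and Section~\ref{sec:lower} proves the lower bound. The appendices contain concentration lemmas, optimization details and the special cases.

\section{Preliminaries}\label{sec:prelim}

\subsection{$\ell_1$-bounded linear MDPs and episodic RL}

An MDP has a countable state space $\X$, an action set $\A$ of size $A$, a horizon $H$, an initial distribution $P_0$, and transitions $P_h(\cdot\mid z)$ for $1\le h<H$. Here $z=(x,a)$ denotes a state-action pair. The reward at step $h$ lies in $[0,1]$ and has mean $r_h(z)$. In each episode the learner chooses a policy and observes one trajectory started from $P_0$. A policy is \emph{$\ep$-optimal} if its expected total reward is within $\ep$ of the maximum. Write $\B(C)=\{w\in\R^d:\|w\|_1\le C\}$.

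\begin{definition}[\cite{GMR24}]\label{def:model}
The MDP is an \emph{$\ell_1$-bounded linear MDP with bound $C\ge1$} if there are known features $\phi_h:\X\times\A\to[-1,1]^d$, and unknown $\theta_h\in\B(C)$ and $\mu_{h+1}:\X\to\R^d$, such that
\[
r_h(z)=\ip{\phi_h(z)}{\theta_h},\qquad P_h(x'\mid z)=\ip{\phi_h(z)}{\mu_{h+1}(x')},\qquad \sum_{x'}\|\mu_{h+1}(x')\|_1\le C.
\]
\end{definition}

Running time counts arithmetic operations and feature evaluations. Let $P_hg(z)=\sum_{x'}P_h(x'\mid z)g(x')$, with the convention $P_Hg=0$. The definition implies that
\begin{equation}\label{eq:linear}
\text{for every }g:\X\to[-1,1]\text{ there is }w\in\B(C)\text{ with }P_hg=\ip{\phi_h}{w}.
\end{equation}
In particular, the constant function $1$ has this form when $h<H$.

Define the \emph{envelopes} $\nu_1=P_0$ and $\nu_{h+1}(x)=\sup_zP_h(x\mid z)$. The learner knows $C$ and a number $\kappa\in[1,C]$ such that $\sum_x\nu_h(x)\le\kappa$ for all $h$. This is no additional assumption: since $\nu_{h+1}(x)\le\|\mu_{h+1}(x)\|_1$, one can always take $\kappa=C$.

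\subsection{Additional notation}

Policies are Markov and possibly randomized. The law of $x_h$ under $\pi$ is $d_h^\pi$, and it satisfies $d_h^\pi\le\nu_h$. The policy $\pi\circ_h\unif$ follows $\pi$ before step $h$ and acts uniformly from step $h$ onward. For $h\le1$ it is uniform throughout. For a measure $q$ we write $q(f)=\sum qf$, so $q(1)$ is its mass. We set $\clip(y)=\min\{1,\max\{0,y\}\}$ and
\[
\bar\phi_h(x)=\frac1A\sum_a\phi_h(x,a),\qquad F_h(z)=\E[\bar\phi_{h+1}(x_{h+1})\mid z_h=z]\in\R^d.
\]
For a measure $\sigma$ on $\X$ and a function $f$ on $\X\times\A$, let $\|f\|_\sigma^2=\sum_x\sigma(x)\frac1A\sum_af(x,a)^2$.

\subsection{Policy covers}

\begin{definition}\label{def:cover}
A \emph{truncation} of a policy $\pi$ is a sequence of nonnegative measures $q_1,\dots,q_H$ on $\X\times\A$ such that
\[
q_h(x,a)\le p_h(x)\pi_h(a\mid x),\qquad\text{where }p_1=P_0\text{ and }p_{h+1}=\sum_zq_h(z)P_h(\cdot\mid z).
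\]
Its \emph{loss} is $\sum_h(p_h(1)-q_h(1))$. Measures $\sigma_1,\dots,\sigma_H$ on $\X$ form a \emph{$(K,\xi)$-cover} if every policy has a truncation of loss at most $\xi$ such that, for all bounded $f_1,\dots,f_H\ge0$,
\[
\sum_hq_h(f_h)\le\Big(K\sum_h\|f_h\|_{\sigma_h}^2\Big)^{1/2}.
\]
\end{definition}

Enlarging the measures $\sigma_h$ preserves the cover property.

\section{Technical overview}\label{sec:overview}

This section is informal, and it treats $H,A,C$ as constants.

\paragraph{The case $H=1$.} Uniform actions and the Lasso give $L_2$ error $\ep$, and hence an $O(\ep)$-optimal policy, from about $\ep^{-4}\log d$ episodes. So a single regression already uses our entire budget. For general $H$, we cannot lose a power of $\ep$ in a change of measure, and we cannot draw fresh data for every regression.

\paragraph{General $H$: which cover?} Suppose that each of $1/\ep$ policies reaches its own private state with probability about $\ep$. Any mixture of them visits some private state $1/\ep$ times less often than the best policy does. A pointwise cover therefore loses a power of $\ep$. The second moment of the density ratio, however, is bounded under the uniform mixture. Definition~\ref{def:cover} asks for just such a bound, and we obtain $K$ logarithmic in $1/\ep$.

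\paragraph{An ideal bonus.} Let $\rho$ be the occupancy of the past policies at step $h+1$, let $\nu=\nu_{h+1}$, and take $\lambda\approx\ep$. The function $\omega=\lambda\nu/(\rho+\lambda\nu)$ behaves like a count-based bonus, and its average along the learner's trajectories is $\widetilde O(\lambda)$. We cannot compute $\omega$. However, its backup $R^\star=P_h\omega$ is linear, and $R^\star$ has a property that we can check. Namely, $F_h(z)$ is a combination of previously seen features, with weights of mean square at most $R^\star(z)/\lambda$, plus a remainder of $\ell_\infty$ norm at most $R^\star(z)$.

\paragraph{A convex set of bonuses.} The linear functions with this property form a convex set, and every one of them is a valid bonus. Indeed, for any $g:\X\to[0,1]$, the expectation of $g(x_{h+2})$ after a uniform action at step $h+1$ is a linear function of $F_h(z)$. Cauchy--Schwarz bounds it in terms of the bonus and the norm of $g$ on past data. A valid bonus could be needlessly large, so we choose the bonuses by online learning, with $R^\star$ as the comparator.

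\paragraph{Why errors do not compound.} The certificate at step $h$ is only accurate on the data at step $h$, so coverage at step $h+2$ relies on coverage at step $h$. We analyze each policy after clipping its density ratio at every step. The clipped mass adds up over the steps without being amplified, and each second moment is charged to later steps with total coefficient $1/2$.

\section{Constructing a policy cover}\label{sec:cover}

\paragraph{Parameters.} Given $\xi,\delta\in(0,1)$, let $J$ be the smallest positive even integer such that
\begin{equation}\label{eq:J}
J\ge5400\,HAC\kappa\Lambda/\xi,\qquad\text{where }\Lambda=\log_2(J+1).
\end{equation}
Set
\[
\lambda=\frac1J,\qquad\beta=\lambda\sqrt{\frac{\kappa}{A^3}},\qquad\alpha=\frac\beta{20},\qquad W=\frac{54A}{C\lambda}.
\]
For a sufficiently large universal constant $c_\star$, let $n$ be the smallest positive integer such that $T=Jn$ satisfies
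\begin{equation}\label{eq:T}
T\ge c_\star C^2L/\alpha^4,\qquad\text{where }L=\log^2(2AT)\log(2dHT/\delta).
\end{equation}
Since $\alpha^4\le\kappa^2\lambda^4$ and $\kappa^2\lambda\le C\kappa\lambda\le1$, we also have
\begin{equation}\label{eq:n}
n=\lambda T\ge c_\star C^2L/\lambda^2.
\end{equation}

\paragraph{Regression and planning.} The algorithm runs $J$ phases of $n$ rounds each. For each $h$ it keeps a multiset $D_h$ of step-$h$ samples $(z,r,x')$, which changes only between phases. We write $z\in D_h$ for the first component of a sample, and $\|f\|_{D_h}^2=\frac1T\sum_{z\in D_h}f(z)^2$.

Let $\Lasso_h(V)$ be a vector $w\in\B(C)$ that minimizes $\sum_{D_h}(\ip{\phi_h(z)}w-V(x'))^2$ up to additive error $1$. Define $\Lasso_h(\mathrm{reward})$ in the same way, with labels $r$.

Given $\vt_1,\dots,\vt_H\in\B(C)$, fitted Q-iteration $\FQI(\vt_{1:H})$ sets $\hat w_H=0$ and computes, for $h=H,\dots,1$,
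\[
\hat w_h=\Lasso_h(\hat V_{h+1})\ \ (h<H),\qquad\hat Q_h=\clip\ip{\phi_h}{\vt_h+\hat w_h},\qquad\hat V_h=\max_a\hat Q_h(\cdot,a).
\]
It returns a deterministic policy that is greedy for $\hat Q$.

\paragraph{The convex program.} Fix a phase and a step $h\le H-2$. Let $\hat F_{h,\ell}=\ip{\phi_h}{\Lasso_h(\bar\phi_{h+1,\ell})}$ for $\ell\in[d]$, and let $\psi_{h+1}^1,\dots,\psi_{h+1}^n$ be the vectors drawn in Algorithm~\ref{alg}. Define $\K_h$ to be the set of $\vt\in\B(C)$ for which there exist $\gamma_z\in\R^n$ and $y_z\in\R^d$, one pair for each $z\in D_h$, such that
\begin{subequations}\label{eq:program}
\begin{align}
\frac\lambda n\|\gamma_z\|_2^2&\le5\ip{\phi_h(z)}\vt&&\text{for all }z\in D_h,\label{eq:pa}\\
\Big\|y_z-\frac1n\sum_j\gamma_{z,j}\psi_{h+1}^j\Big\|_\infty&\le5\ip{\phi_h(z)}\vt&&\text{for all }z\in D_h,\label{eq:pb}\\
\|y_{\cdot,\ell}-\hat F_{h,\ell}\|_{D_h}&\le2\alpha&&\text{for all }\ell\in[d].\label{eq:pc}
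\end{align}
\end{subequations}
The bonus is chosen from $\K_h$ by follow-the-regularized-leader. The regularizer is
\[
\Omega(\vt)=\frac{\sqrt{n\log(3d)}}{2C}\,\|\vt\|_*^2,\qquad\text{where }\|\cdot\|_*\text{ is the }\ell_{1+1/\log(3d)}\text{ norm}.
\]
Appendix~\ref{app:opt} explains how the minimization is carried out. If the solver finds no feasible point, the algorithm uses $\vt_h^t=0$.

\begin{algorithm}[t]
\caption{$\Explore(\xi,\delta)$}\label{alg}
\begin{algorithmic}[1]
\State $D_h\gets\emptyset$ for all $h\in[H]$.
\For{phase $i=1,\dots,J$}
  \State $t_0\gets(i-1)n$.
  \For{$j=1,\dots,n$}
    \State Draw $t'\in[T]$ uniformly at random.
    \State If $t'\le t_0$, run $\pi^{t'}$ and set $\psi_h^j\gets\bar\phi_h(x_h)$ for all $h$. Otherwise set $\psi_h^j\gets0$ for all $h$.
  \EndFor
  \State Form the sets $\K_h$ from \eqref{eq:program} for $h\le H-2$.
  \For{round $t=t_0+1,\dots,t_0+n$}
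    \State $\vt_h^t\gets\argmin_{\vt\in\K_h}\big\{\Omega(\vt)+\sum_{t_0<t'<t}\ip{\phi_h(z_h^{t'})}\vt_+\big\}$ for $h\le H-2$.\label{line:ftrl}
    \State $\vt_h^t\gets0$ for $h\ge H-1$, and $\pi^t\gets\FQI(\vt_{1:H}^t)$.
    \State Run $\pi^t$ and record its state-action pairs $z_1^t,\dots,z_H^t$.\label{line:run}
    \State For each $h\in[H]$, run $\pi^t\circ_{h-1}\unif$ and set aside its step-$h$ sample.
  \EndFor
  \State For each $h$, add to $D_h$ the $n$ step-$h$ samples set aside in this phase.
\EndFor
\State \Return $\pi^1,\dots,\pi^T$ and $D_1,\dots,D_H$.
\end{algorithmic}
\end{algorithm}

\paragraph{The guarantee.} During a phase, define the subprobability measures
\[
\rho_h=\frac1T\sum_{t\le t_0}d_h^{\pi^t},\qquad\sigma_h=\frac1T\sum_{t\le t_0}d_h^{\pi^t\circ_{h-1}\unif}.
\]
At termination we use the same definitions with $t_0=T$. We suppress the phase from the notation. These measures satisfy
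\begin{equation}\label{eq:rhosigma}
\rho_h\le\nu_h,\qquad\rho_h\le A\sigma_h,\qquad\sigma_{h+1}(g)=\rho_h\Big(\frac1A\sum_aP_hg(\cdot,a)\Big).
\end{equation}

\begin{theorem}\label{thm:cover}
There is an event $\Ev$ of probability at least $1-\delta$ on which the final measures $\sigma_{1:H}$ of $\Explore(\xi,\delta)$ form a $(K,\xi)$-cover, where $K=3\cdot10^6HA^3\kappa\Lambda$. The algorithm runs in time $\poly(d,A,H,T)$ and uses at most
\[
(H+2)T=\widetilde O\big(H^5A^{10}C^6\kappa^2\xi^{-4}\log(2d/\delta)\big)
\]
episodes.
\end{theorem}

The event $\Ev$ is the intersection of three events $\Ev_1,\Ev_2,\Ev_3$ defined below, each of probability at least $1-\delta/3$. Let $\hat v^t=P_0(\hat V_1)$ be the value computed by $\FQI$ in round $t$. The theorem follows from two lemmas.

\begin{lemma}[A small value certifies a cover]\label{lem:certify}
On $\Ev$, for every round $t>T/2$, the current measures $\sigma_{1:H}$ form an $(8AW\Xi,\Xi)$-cover, where $\Xi=6AC\hat v^t+5294\,HAC\kappa\lambda$.
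\end{lemma}

\begin{lemma}[The value is small on average]\label{lem:average}
On $\Ev$, we have $\frac1T\sum_{t=1}^T\hat v^t\le6H\kappa\lambda\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
All the values $\hat v^t$ are nonnegative, so some $t>T/2$ has $\hat v^t\le12H\kappa\lambda\Lambda$. In that round $\Xi\le5400HAC\kappa\lambda\Lambda$. Hence $\Xi\le\xi$ by \eqref{eq:J}, and $8AW\Xi\le K$. The measures $\sigma_h$ only grow afterwards. The episode count follows from $\alpha^{-4}=20^4A^6J^4/\kappa^2$, \eqref{eq:J} and \eqref{eq:T}. The running time is verified in Appendix~\ref{app:opt}.
\end{proof}

\subsection{Regression on shared data}

\begin{lemma}\label{lem:regression}
There is an event $\Ev_1$ of probability at least $1-\delta/3$ on which the following hold in every phase and for every applicable $h$. Parts (a) and (b) also hold at termination.
\begin{enumerate}
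\item[(a)] If $V$ is a coordinate of $\bar\phi_{h+1}$, or $V=\max_a\clip\ip{\phi_{h+1}(\cdot,a)}v$ for some $v\in\B(2C)$, then $\|\ip{\phi_h}{\Lasso_h(V)}-P_hV\|_{D_h}\le\alpha$. Likewise $\|\ip{\phi_h}{\Lasso_h(\mathrm{reward})}-r_h\|_{D_h}\le\alpha$.
\item[(b)] For all $w\in\B(8C)$, we have $\|\clip\ip{\phi_h}w\|_{\sigma_h}^2\le43\|\clip\ip{\phi_h}w\|_{D_h}^2+\alpha^2$.
\item[(c)] For all $w\in\B(C)$, we have $\frac1n\sum_j(\clip\ip{\psi_h^j}w)^2\le43\rho_h\big((\clip\ip{\bar\phi_h}w)^2\big)+\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:lasso} together with \eqref{eq:T}. The conditional laws of the pairs $z\in D_h$ sum to $T\sigma_h\times\unif(\A)$, so (b) is Lemma~\ref{lem:norm} together with \eqref{eq:T}. Given the earlier phases, the vectors $\psi_h^j$ are i.i.d.\ over $j$. Each equals $\bar\phi_h(x)$ for a state $x$ drawn with probability $\rho_h(x)$, and equals $0$ with the remaining probability. So (c) is Lemma~\ref{lem:norm} together with \eqref{eq:n}. Finally, take a union bound over the $O(HJ)$ applications.
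\end{proof}

Since $\min\{1,|y|\}^2=\clip(y)^2+\clip(-y)^2$, part (b) implies that for $w\in\B(8C)$,
\begin{equation}\label{eq:transfer}
\|\ip{\phi_h}w\|_{D_h}\le\alpha\quad\Longrightarrow\quad\big\|\min\{1,|\ip{\phi_h}w|\}\big\|_{\sigma_h}\le\sqrt{45}\,\alpha\le7\alpha.
\end{equation}
In a given round, define the \emph{bonus} and the \emph{Bellman error} by
\[
b_h=\clip\ip{\phi_h}{\vt_h},\qquad e_h=\hat Q_h-\min\{1,b_h+P_h\hat V_{h+1}\}.
\]

\begin{lemma}\label{lem:bellman}
On $\Ev_1$, in every round, $|e_h|\le1$ and $\|e_h\|_{\sigma_h}\le\beta$ for all $h$.
\end{lemma}

\begin{proof}
Both terms of $e_h$ lie in $[0,1]$, and the second equals $\clip(\ip{\phi_h}{\vt_h}_++P_h\hat V_{h+1})$. Since $\clip$ is $1$-Lipschitz,
\[
|e_h|\le\clip\ip{\phi_h}{-\vt_h}+\min\{1,|\ip{\phi_h}{\hat w_h}-P_h\hat V_{h+1}|\}.
\]
The first term vanishes on $D_h$, either by \eqref{eq:pa} or because $\vt_h=0$. By Lemma~\ref{lem:regression}(b), its $\sigma_h$-norm is at most $\alpha$. The second has norm at most $7\alpha$ by Lemma~\ref{lem:regression}(a), \eqref{eq:linear} and \eqref{eq:transfer}.
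\end{proof}

\subsection{Analysis of the convex program}

\subsubsection{Feasibility}

For the current phase, define
\[
\omega_h=\frac{\lambda\nu_h}{\rho_h+\lambda\nu_h},\qquad R_h^\star=P_h\omega_{h+1},
\]
with $\omega_h=1$ where $\nu_h=0$. By \eqref{eq:linear}, $R_h^\star=\ip{\phi_h}{\vt_h^\star}$ for some $\vt_h^\star\in\B(C)$. Since $\rho_{h+1}\le\nu_{h+1}$, we have $\lambda/2\le R_h^\star\le1$ for $h<H$.

\begin{lemma}\label{lem:feasible}
There is an event $\Ev_2$ of probability at least $1-\delta/3$ such that, on $\Ev_1\cap\Ev_2$, we have $\vt_h^\star\in\K_h$ in every phase and for every $h\le H-2$. Moreover, its certificate satisfies \eqref{eq:pa} and \eqref{eq:pb} with $4$ in place of $5$, and \eqref{eq:pc} with $\alpha$ in place of $2\alpha$.
\end{lemma}

\begin{proof}
Take $y_z=F_h(z)$. The claim about \eqref{eq:pc} is then Lemma~\ref{lem:regression}(a).

Condition on the earlier phases and fix $z\in D_h$. Drop the subscript $h+1$ and write $R=R_h^\star(z)$. If $\psi^j$ comes from a sampled state $x^j$, set
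\[
\gamma_j=\frac{P_h(x^j\mid z)}{\rho(x^j)+\lambda\nu(x^j)}\in[0,1/\lambda].
\]
Otherwise set $\gamma_j=0$. Then $\E[\gamma_j\psi^j]=\sum_xP_h(x\mid z)(1-\omega(x))\bar\phi(x)$, which is within $R$ of $F_h(z)$ in $\ell_\infty$. Also, because $P_h(x\mid z)\le\nu(x)$,
\[
\lambda\E\gamma_j^2=\sum_xP_h(x\mid z)\cdot\frac{\lambda P_h(x\mid z)}{\rho(x)+\lambda\nu(x)}\cdot\frac{\rho(x)}{\rho(x)+\lambda\nu(x)}\le R.
\]

For i.i.d.\ variables with $|Y_j|\le1/\lambda$, apply Markov's inequality to $\exp(\lambda\sum_jY_j)$ and use $e^y\le1+y+y^2$ on $[-1,1]$. With probability at least $1-\delta'$,
\[
\frac1n\sum_jY_j\le\E Y_1+\lambda\E Y_1^2+\frac{\log(1/\delta')}{\lambda n}.
\]
Take $\delta'=\delta/(3(2d+1)HJT)$. By \eqref{eq:n}, the last term is at most $\lambda\le2R$. We use this with $Y_j=\lambda\gamma_j^2$ and with $Y_j=\pm\gamma_j\psi_\ell^j$ for $\ell\in[d]$. In each case $\lambda\E Y_1^2\le R$. Therefore
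\[
\frac\lambda n\|\gamma\|_2^2\le4R,\qquad\Big\|F_h(z)-\frac1n\sum_j\gamma_j\psi^j\Big\|_\infty\le4R.
\]
A union bound over these $2d+1$ choices, the points $z$, the steps and the phases completes the proof.
\end{proof}

\subsubsection{Every feasible bonus is valid}

\begin{lemma}\label{lem:valid}
On $\Ev_1$ the following holds in every phase. Let $h\le H-2$, $\vt\in\K_h$ and $b=\clip\ip{\phi_h}\vt$. For every $g:\X\to[0,1]$ there is $f:\X\times\A\to[0,1]$ with $\|f\|_{\sigma_h}\le\beta$ such that, everywhere on $\X\times\A$,
\[
P_h\Big(\max_aP_{h+1}g(\cdot,a)\Big)\le AC(6b+f)+W\sigma_{h+2}(g^2)+2A\lambda.
\]
\end{lemma}

\begin{proof}
Let $u=\frac1A\sum_aP_{h+1}g(\cdot,a)$, which takes values in $[0,1]$, and let
\[
\tau=\frac{54\,\sigma_{h+2}(g^2)}{C\lambda}+2\lambda.
\]
Since $\max_aP_{h+1}g(\cdot,a)\le Au$, it suffices to show that $P_hu\le6Cb+Cf+\tau$. If $\tau\ge1$, take $f=0$. So assume $\tau<1$.

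By \eqref{eq:linear}, $u=\ip{\bar\phi_{h+1}}w$ for some $w\in\B(C)$, and hence $P_hu=\ip{F_h}w$. Jensen's inequality and \eqref{eq:rhosigma} give $\rho_{h+1}(u^2)\le\sigma_{h+2}(g^2)$. Each $\ip{\psi_{h+1}^j}w$ lies in $[0,1]$, so Lemma~\ref{lem:regression}(c) yields
\[
S:=\frac1n\sum_j\ip{\psi_{h+1}^j}w^2\le43\sigma_{h+2}(g^2)+\lambda^2.
\]
Write $R=\ip{\phi_h}\vt$, and let $(\gamma_z,y_z)_z$ be a certificate for $\vt$. For $z\in D_h$, we combine \eqref{eq:pa}, \eqref{eq:pb}, Cauchy--Schwarz and the AM--GM inequality to get
\begin{equation}\label{eq:ondata}
\ip{y_z}w\le\sqrt{5R(z)S/\lambda}+5CR(z)\le6CR(z)+\frac{5S}{4C\lambda}\le6CR(z)+\tau.
\end{equation}

Now define $f_0=(P_hu-6CR-\tau)/C$ and $f=\clip(f_0)$. By \eqref{eq:ondata}, $f(z)\le|\ip{F_h(z)-y_z}w|/C$ for $z\in D_h$. Lemma~\ref{lem:regression}(a) and \eqref{eq:pc} therefore give
\[
\|f\|_{D_h}\le\frac1C\sum_\ell|w_\ell|\,\|F_{h,\ell}-y_{\cdot,\ell}\|_{D_h}\le3\alpha.
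\]
The certificate exists only at the data points, but $f_0$ is a linear function of $\phi_h$ everywhere. By \eqref{eq:linear}, applied to $u$ and to the constant $\tau$, its coefficients have $\ell_1$ norm at most $1+6C+1\le8C$. Lemma~\ref{lem:regression}(b) gives $\|f\|_{\sigma_h}^2\le388\alpha^2\le\beta^2$.

Finally, fix any $z$. If $R(z)\ge1$ or $f_0(z)\ge1$, then $6Cb(z)+Cf(z)\ge1\ge P_hu(z)$. Otherwise $R(z)\le b(z)$ and $f_0(z)\le f(z)$, and the claim follows from the definition of $f_0$.
\end{proof}

\subsection{From bonuses to a policy cover}

\begin{proof}[Proof of Lemma~\ref{lem:certify}]
Fix a round $t>T/2$ and any policy $\pi$.

\emph{The truncation.} Let $S_h=\{z:b_h(z)+P_h\hat V_{h+1}(z)\ge1\}$. Starting from $p_1=P_0$, define
\[
g_h=\min\Big\{1,\frac{p_h}{2W\sigma_h}\Big\},\qquad\bar p_h(x,a)=2W\sigma_h(x)g_h(x)\pi_h(a\mid x),\qquad q_h=\bar p_h\mathbf 1_{S_h^c},
\]
with $g_h=1$ where $\sigma_h=0$. Obtain $p_{h+1}$ from $q_h$ as in Definition~\ref{def:cover}. In words, we cap the density ratio at $2W$ and then discard the pairs in $S_h$. Set
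\[
m_h=p_h(1)-\bar p_h(1),\qquad s_h=\bar p_h(S_h),\qquad\chi_h=W\sigma_h(g_h^2).
\]
Then $q_{1:H}$ is a truncation of $\pi$, and its loss is $\sum_h(m_h+s_h)$. The mass $m_h$ is removed only from states where $g_h=1$, so
\begin{equation}\label{eq:identity}
p_h(g_h)=m_h+2\chi_h.
\end{equation}
For bounded $f\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:com}
\bar p_h(f)\le2W\sum_x\sigma_h(x)g_h(x)\max_af(x,a)\le\sqrt{4AW\chi_h}\,\|f\|_{\sigma_h}.
\end{equation}

\emph{The first two steps.} Since $J$ is even and $t>T/2$, we have $t_0\ge T/2$. For $h\le2$ the policy $\pi^{t'}\circ_{h-1}\unif$ is uniform, so $p_h\le d_h^\pi\le2A\sigma_h$. Thus
\[
p_h(g_h)\le\sqrt{p_h(g_h^2)}\le\sqrt{2A\chi_h/W}\le\chi_h+\frac A{2W}.
\]
By \eqref{eq:identity},
\begin{equation}\label{eq:base}
m_h+\chi_h\le\frac{A}{2W}\le2AC\lambda\qquad(h\le2).
\end{equation}

\emph{The later steps.} For $h\le H-2$, we have
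\[
p_{h+2}(g_{h+2})\le q_h\Big(P_h\big(\max_aP_{h+1}g_{h+2}(\cdot,a)\big)\Big).
\]
On $\Ev$ the vector $\vt_h^t$ lies in $\K_h$ (Lemma~\ref{lem:opt}). Apply Lemma~\ref{lem:valid} to $g_{h+2}$, and call the resulting function $f_h$. Using \eqref{eq:identity} and $q_h(1)\le1$, we get
\begin{equation}\label{eq:step}
m_{h+2}+\chi_{h+2}\le6AC\,q_h(b_h)+AC\,\bar p_h(f_h)+2AC\lambda.
\end{equation}
Set $f_h=0$ for $h\ge H-1$.

\emph{The bonus collected by the truncation.} By the definitions of $e_h$ and $S_h$,
\[
p_h(\hat V_h)\ge\bar p_h(\hat Q_h)\ge s_h+q_h(b_h)+p_{h+1}(\hat V_{h+1})-\bar p_h(|e_h|),
\]
where the term involving $h+1$ is absent when $h=H$. Summing over $h$ gives
\begin{equation}\label{eq:optimism}
\sum_h\big(s_h+q_h(b_h)\big)\le\hat v^t+\sum_h\bar p_h(|e_h|).
\end{equation}

\emph{Putting it together.} Combining \eqref{eq:base}, \eqref{eq:step} and $6AC$ times \eqref{eq:optimism}, we obtain
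\[
\sum_h(m_h+s_h+\chi_h)\le6AC\hat v^t+2HAC\lambda+AC\sum_h\bar p_h(f_h+6|e_h|).
\]
By Lemma~\ref{lem:bellman}, $\|f_h+6|e_h|\|_{\sigma_h}\le7\beta$. So \eqref{eq:com} and the AM--GM inequality give
\[
AC\,\bar p_h(f_h+6|e_h|)\le\frac{\chi_h}2+98A^3C^2W\beta^2=\frac{\chi_h}2+5292\,AC\kappa\lambda.
\]
It follows that $\sum_h(m_h+s_h+\chi_h/2)\le\Xi$. In particular, the loss is at most $\Xi$ and $\sum_h\chi_h\le2\Xi$. Since $q_h\le\bar p_h$, inequality \eqref{eq:com} and Cauchy--Schwarz over $h$ give the cover property with constant $8AW\Xi$.
\end{proof}

\subsection{The average value of the bonuses}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
A superscript $t$ denotes the value of a quantity in round $t$. Since $\pi^t$ is greedy and $\hat Q_h\le b_h+P_h\hat V_{h+1}+|e_h|$,
\begin{equation}\label{eq:vhat}
\hat v^t\le\sum_h\E^{\pi^t}\big[b_h^t(z_h)+|e_h^t(z_h)|\big].
\end{equation}

\emph{A potential bound.} Fix $h$ and a state $x$ with $\nu_h(x)>0$. Let $y_i$ be the value of $\rho_h(x)+\lambda\nu_h(x)$ in phase $i$, and let $y_{J+1}$ be its value at termination. Since $n/T=\lambda$, we have $0\le y_{i+1}-y_i\le\lambda\nu_h(x)\le y_i$. The inequality $y\le\log_2(1+y)$ on $[0,1]$ gives
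\[
\sum_{i=1}^J\frac{y_{i+1}-y_i}{y_i}\le\log_2\frac{y_{J+1}}{y_1}\le\Lambda.
\]
Multiplying by $\lambda\nu_h(x)$ and summing over $x$, we get
\begin{equation}\label{eq:potential}
\frac1T\sum_td_h^{\pi^t}(\omega_h^t)\le\kappa\lambda\Lambda.
\end{equation}

\emph{The bonuses.} Only $h\le H-2$ matters here. The policy $\pi^t$ and the function $b_h^t-R_h^{\star,t}$, which has values in $[-1,1]$, are fixed before the episode in Line~\ref{line:run}. By Azuma's inequality and \eqref{eq:n}, there is an event $\Ev_3$ of probability at least $1-\delta/3$ on which, for all such $h$,
\[
\sum_t\E^{\pi^t}\big[(b_h^t-R_h^{\star,t})(z_h)\big]\le\sum_t(b_h^t-R_h^{\star,t})(z_h^t)+\lambda T.
\]
Apply the regret bound of Lemma~\ref{lem:opt} with comparator $\vt_h^\star\in\K_h$. Since $b_h^t\le\ip{\phi_h}{\vt_h^t}_+$ and $R_h^\star\ge0$, each phase contributes at most $9C\sqrt{n\log(3d)}$ to the sum on the right. By \eqref{eq:n} this is at most $\lambda n$. Moreover, $\E^{\pi^t}[R_h^{\star,t}(z_h)]=d_{h+1}^{\pi^t}(\omega_{h+1}^t)$. So \eqref{eq:potential} gives
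\[
\frac1T\sum_t\E^{\pi^t}[b_h^t(z_h)]\le\kappa\lambda\Lambda+2\lambda\le3\kappa\lambda\Lambda.
\]

\emph{The Bellman errors.} Fix a round and let $\bar e(x)=\max_a|e_h(x,a)|\le1$. By \eqref{eq:rhosigma} and Lemma~\ref{lem:bellman},
\[
\rho_h(\bar e^2)\le A^2\|e_h\|_{\sigma_h}^2\le\kappa\lambda^2.
\]
Wherever $\nu_h>0$, we have
\[
\bar e\le2\omega_h+\frac{\rho_h\bar e^2}{\lambda\nu_h}.
\]
Indeed, if $\rho_h\le\lambda\nu_h$ then $2\omega_h\ge1$. Otherwise $2\omega_h\ge\lambda\nu_h/\rho_h$, and the AM--GM inequality applies. Integrating against $d_h^{\pi^t}\le\nu_h$ gives $\E^{\pi^t}|e_h^t(z_h)|\le2d_h^{\pi^t}(\omega_h^t)+\kappa\lambda$. By \eqref{eq:potential}, the average over $t$ is at most $3\kappa\lambda\Lambda$.

Substituting both averages into \eqref{eq:vhat} proves the lemma.
\end{proof}

\section{Learning a near-optimal policy}\label{sec:learn}

The full algorithm first runs $\Explore(\xi,\delta)$ with $\xi=\ep/(4H)$. On the final datasets it computes $\hat\theta_h=\Lasso_h(\mathrm{reward})$, and it outputs $\hat\pi=\FQI(\hat\theta_1/H,\dots,\hat\theta_H/H)$.

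\begin{theorem}\label{thm:main}
Let $\ep,\delta\in(0,1)$, and consider an $\ell_1$-bounded linear MDP with bound $C$ and envelope bound $\kappa\le C$. With probability at least $1-\delta$, the policy $\hat\pi$ is $\ep$-optimal. The algorithm uses
\[
\widetilde O\big(H^9A^{10}C^6\kappa^2\ep^{-4}\log(2d/\delta)\big)
\]
episodes and $\poly(d,C,A,H,\ep^{-1},\log(1/\delta))$ time.

On the same event, for all $\theta_1',\dots,\theta_H'\in\B(C)$ with $0\le\ip{\phi_h}{\theta_h'}\le1$, the policy $\FQI(\theta_{1:H}'/H)$ is $\ep$-optimal for the rewards $\ip{\phi_h}{\theta_h'}$.
\end{theorem}

\begin{proof}
The complexity bounds follow from Theorem~\ref{thm:cover}. We work on the event $\Ev$. Let $Q_h^\pi$ and $V_h^\pi$ be the value functions for the rescaled rewards $r_h/H$. They take values in $[0,1]$, so $Q_h^\pi=\min\{1,r_h/H+P_hV_{h+1}^\pi\}$. For the final call to $\FQI$, put
\[
e_h=\hat Q_h-\min\{1,r_h/H+P_h\hat V_{h+1}\}.
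\]
As in Lemma~\ref{lem:bellman},
\[
|e_h|\le\min\{1,|\ip{\phi_h}{\hat\theta_h-\theta_h}|\}+\min\{1,|\ip{\phi_h}{\hat w_h}-P_h\hat V_{h+1}|\}.
\]
Lemma~\ref{lem:regression}(a) and \eqref{eq:transfer} give $\|e_h\|_{\sigma_h}\le14\alpha\le\beta$.

Let $\pi^\star$ be a deterministic optimal policy. We consider two choices of a policy $\pi$ and functions $G_h$:
\[
\pi=\pi^\star,\quad G_h=(Q_h^{\pi^\star}-\hat Q_h)_+;\qquad\qquad\pi=\hat\pi,\quad G_h=(\hat Q_h-Q_h^{\hat\pi})_+.
\]
Write $\bar G_h(x)=G_h(x,\pi_h(x))$. In the first case $V_h^{\pi^\star}-\hat V_h\le\bar G_h$, and in the second $\hat V_h-V_h^{\hat\pi}\le\bar G_h$. So in both cases $0\le G_h\le1$ and $G_h\le|e_h|+P_h\bar G_{h+1}$.

Let $q_{1:H}$ be the truncation of $\pi$ supplied by Theorem~\ref{thm:cover}. Then
\[
p_h(\bar G_h)\le\big(p_h(1)-q_h(1)\big)+q_h(|e_h|)+p_{h+1}(\bar G_{h+1}),
\]
where the last term is absent when $h=H$. Summing over $h$ and using the cover property,
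\[
P_0(\bar G_1)\le\xi+\beta\sqrt{KH}\le\xi+1800H\kappa\lambda\sqrt\Lambda\le2\xi.
\]
Adding the two cases gives $P_0(V_1^{\pi^\star}-V_1^{\hat\pi})\le4\xi$. In the original scale, the suboptimality is at most $4H\xi=\ep$.

The cover property and Lemma~\ref{lem:regression} hold uniformly over policies and regression targets. The same argument therefore applies to all given rewards $\theta'$ at once, with no reward estimation error.
\end{proof}

\section{A matching lower bound in accuracy and dimension}\label{sec:lower}

The exponent $4$ corresponds to the $T^{3/4}$ regret familiar from high-dimensional contextual bandits (see \cite{FR20}). We prove a bound for the present model that also captures $\log d$. The proof uses the second-moment method for detecting a sparse signal, as in \cite{ITV10}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds. Let $C\ge2$, $H\ge2\log_2C+2$, $\ep\in(0,1)$ and
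\[
(CH/\ep)^8\le d\le\exp(cH^2/\ep^2).
\]
Suppose that an algorithm outputs an $\ep$-optimal policy with probability at least $3/4$ in every $d$-dimensional $\ell_1$-bounded linear MDP with bound $C$, horizon $H$, two actions and deterministic rewards. Then it uses at least $cH^4C^3\ep^{-4}\log d$ episodes in the worst case.
\end{theorem}

\begin{proof}
\emph{Parameters.} The conditions on $d$ force $H/\ep\ge c^{-1/2}$. For small $c$ we can therefore choose $k\in\{1,4,16,\dots\}$ such that
\[
\varsigma:=\frac C{4\sqrt k}\in\Big(\frac{72\ep}H,\frac{144\ep}H\Big]\subseteq(0,1].
\]
Let $\tau=C/(4k)=4\varsigma^2/C$, $m=\lfloor\log_2C\rfloor$ and $G=2^m$. Let $D$ be the largest power of two with $1+GkD\le d$, and let $N=kD$. Writing $Z=CH/\ep$, we have $G\le Z$ and $k\le(Z/288)^2$. Hence $D\ge d/Z^3\ge d^{5/8}$ and $\sqrt D\ge100k$.

\emph{The hidden vector.} Split $[N]$ into $k$ blocks of size $D$. Draw $v\in\R^N$ by choosing, independently in each block, a uniform coordinate and giving it the value $\pm\tau$ with a uniform sign. All other coordinates are zero. Thus $\|v\|_1=C/4$ and $\|v\|_2=\varsigma$.

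Let $y$ be a uniform row of an $N\times N$ Hadamard matrix, so that $\E_y[yy^\top]=I$. Call $v$ \emph{admissible} if
\[
\max_y|\ip yv|\le1/2\qquad\text{and}\qquad\E_y\ip yv^4\le300\varsigma^4.
\]
By Hoeffding's inequality, the first condition fails with probability at most $2d\exp(-1/(8\varsigma^2))$, which is at most $0.01$ for small $c$. Since $\E_v\E_y\ip yv^4\le3\varsigma^4$, the second fails with probability at most $0.01$. For admissible $v$, H\"older's inequality gives
\[
\Delta:=\E_y|\ip yv|\ge\frac{(\E_y\ip yv^2)^{3/2}}{(\E_y\ip yv^4)^{1/2}}\ge\frac\varsigma{18}.
\]

\emph{The MDP.} Fix $g^\star\in[G]$ and an admissible $v$. The actions are $\pm1$. The first $m$ actions descend a binary tree and select a leaf $g\in[G]$. The state at step $m+1$ is $(g,y)$ for a fresh uniform row $y$. Action $a$ then leads to the absorbing state $\mathsf{win}$ with probability
\[
\tfrac12+a\,\mathbf 1\{g=g^\star\}\ip yv,
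\]
and to the absorbing state $\mathsf{lose}$ otherwise. Each of the remaining $H'=H-m-1\ge H/2$ steps pays $1$ in $\mathsf{win}$. All other rewards are $0$.

We check Definition~\ref{def:model}. In the tree, the feature is the indicator vector of the chosen child, and the total norm of $\mu$ is at most $G\le C$. At step $m+1$, take the feature $(1,a\,\mathbf e_g\otimes y)$, and let $\mu(\mathsf{win})$ and $\mu(\mathsf{lose})$ be $(\frac12,\pm\mathbf e_{g^\star}\otimes v)$. Their total norm is $1+C/2\le C$. At later steps, the feature is the indicator vector of the absorbing state. All vectors are padded with zeros to dimension $d$. At each step, states that cannot occur copy the features of a fixed state that can. The feature map does not depend on $(g^\star,v)$.

The optimal value is $H'(\frac12+\Delta)$. A policy that selects $g^\star$ with probability at most $1/2$ has suboptimality at least $H'\Delta/2\ge H\varsigma/72>\ep$.

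\emph{Indistinguishability.} A visit to leaf $g$ reveals a pair $(y,o)$, where $o=a$ on a win and $o=-a$ on a loss. Whichever action is taken, $\Pr[o=1\mid y]=\frac12+\mathbf 1\{g=g^\star\}\ip yv$. So we may regard each leaf as holding an i.i.d.\ tape of pairs, of which each visit reads one entry.

Let $n_0=\lfloor\log D/(8\tau^2)\rfloor$, which is at least $1$ since $\tau\le1$ and $D\ge10^4$. Let $\mathbb P_0$ be the law of $n_0$ tape entries when $v=0$. Let $\mathbb P_1$ be their law at $g^\star$ when $v$ is drawn conditionally on being admissible. The likelihood ratio of one entry is $1+2o\ip yv$. Hence, for independent $v,v'$,
\begin{align*}
1+\chi^2(\mathbb P_1\|\mathbb P_0)&=\E\big[(1+4\ip v{v'})^{n_0}\mid v,v'\text{ admissible}\big]\le0.98^{-2}\,\E e^{4n_0\ip v{v'}}\\
&=0.98^{-2}\Big(1+\frac{\cosh(4n_0\tau^2)-1}D\Big)^k\le0.98^{-2}e^{k/\sqrt D}\le1.052.
\end{align*}
The first inequality uses $1+4\ip v{v'}\ge0$ for admissible pairs. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most $\frac12\sqrt{0.052}<0.12$.

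Suppose the algorithm uses at most $Gn_0/10$ episodes. Let $E_g$ be the event that it visits $g$ at most $n_0$ times and that its output selects $g$ with probability at most $1/2$. On every run, at most $G/10$ leaves violate the first condition and at most one violates the second. Since $G\ge2$, some leaf $g$ has $\Pr[E_g]\ge0.4$ when $v=0$.

The event $E_g$ depends on tape $g$ only through its first $n_0$ entries. Taking $g^\star=g$, we conclude that $\Pr[E_g]\ge0.28>1/4$ for some admissible $v$. On $E_g$ the output is not $\ep$-optimal. So a successful algorithm needs more than
\[
\frac{Gn_0}{10}\ge\frac C{20}\cdot\frac{C^2\log D}{256\,\varsigma^4}\ge\frac{cH^4C^3\log d}{\ep^4}
\]
episodes, provided $c$ is small enough.
\end{proof}

\appendix

\section{Technical lemmas}

Both lemmas use Maurey's sampling argument. Let $\Net_k$ be the set of averages of $k$ vectors from $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, so that $|\Net_k|\le(3d)^k$. Any $w\in\B(B)$ is the mean of a random vector in $\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_d\}$. Averaging $k$ independent copies gives a \emph{random rounding} $\tilde w\in B\Net_k$ with $\E\tilde w=w$. For each $X\in[-1,1]^d$, the error $\ip X{\tilde w-w}$ is sub-Gaussian with variance proxy $B^2/k$.

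The first lemma adapts the margin argument of \cite{SFBL98} to dependent data. See \cite{SST10} for bounds of this type in the i.i.d.\ case.

\begin{lemma}\label{lem:norm}
Let $B\ge1$, $T\ge2$ and $N\le T$. Let $X_1,\dots,X_N\in[-1,1]^d$ be adapted to a filtration. Let $\hat M$ be the sum of the point masses at the $X_i$, and let $\bar M$ be the sum of their conditional laws given the past. With probability at least $1-\delta$, for all $w\in\B(B)$ and both orderings $(M,M')$ of $\hat M,\bar M$,
\[
M\big((\clip\ip\cdot w)^2\big)\le43M'\big((\clip\ip\cdot w)^2\big)+O\big(B^2\log^2(2T)\log(3d/\delta)\big).
\]
\end{lemma}

\begin{proof}
An indicator $I$ satisfies $\E e^I\le e^{2\E I}$ and $\E e^{-I}\le e^{-\E I/2}$. The resulting supermartingales show that, for a fixed set $U$ and either ordering, $M(U)\le2M'(U)+2\log(1/\delta')$ with probability at least $1-\delta'$.

Let $t$ range over the values $2^{-j}$ with $1\le j\le\lceil\log_2T\rceil$. Put $k_t=\lceil32B^2t^{-2}\log(2T)\rceil$ and $U_{t,v}=\{X:\ip Xv\ge3t/4\}$. By a union bound, with probability at least $1-\delta$, for all $t$, all $v\in B\Net_{k_t}$ and both orderings,
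\[
M(U_{t,v})\le2M'(U_{t,v})+2L_t,\qquad\text{where }L_t=k_t\log(3d)+\log\frac{2\lceil\log_2T\rceil}\delta.
\]
Fix $w$, and let $\tilde w$ be its random rounding with $k=k_t$. For every $X$ we have $\Pr[|\ip X{\tilde w-w}|>t/4]\le1/T$. Both measures have mass at most $T$, so
\[
M\{\ip\cdot w\ge t\}\le\E M(U_{t,\tilde w})+1\le2M'\{\ip\cdot w\ge t/2\}+2L_t+3.
\]
For every real $y$,
\[
\clip(y)^2\le T^{-2}+\sum_t4t^2\mathbf 1\{y\ge t\},\qquad\sum_tt^2\mathbf 1\{y\ge t/2\}\le\tfrac{16}3\clip(y)^2.
\]
Multiply the preceding bound by $4t^2$ and sum over $t$. This gives the claim, with leading constant $128/3\le43$.
\end{proof}

\begin{lemma}\label{lem:lasso}
Consider a fixed number $N\le T$ of step-$h$ samples $(z_i,r_i,x_i')$, each collected by a policy chosen from the past. Let $L_0=\log(3d/\delta)$. With probability at least $1-\delta$ the following holds for all the targets in Lemma~\ref{lem:regression}(a). If $w\in\B(C)$ represents the conditional mean of the label, and $\hat w$ minimizes the squared loss over $\B(C)$ up to additive error $1$, then
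\[
\sum_i\ip{\phi_h(z_i)}{\hat w-w}^2=O\big(C\sqrt{TL_0\log(2A)}+L_0\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the matrix with rows $\phi_h(z_i)$. The \emph{noise vector} of a target is the vector of its labels minus their conditional means. Write $V_v=\max_a\clip\ip{\phi_{h+1}(\cdot,a)}v$. For an integer $k\ge1$, consider the finite family of targets consisting of the reward, the $d$ coordinates of $\bar\phi_{h+1}$, and $V_v$ for $v\in2C\Net_k$.

All labels lie in $[-1,1]$. Fix a target in the family, with noise vector $\tilde\eta$, and fix $u\in2C\Net_k$. Hoeffding's lemma, applied conditionally to each sample, gives $\E\exp(\frac14\ip{\Phi u}{\tilde\eta}-\frac1{32}\|\Phi u\|_2^2)\le1$. There are at most $2(3d)^{2k}$ such pairs. So with probability at least $1-\delta$, all of them satisfy
\begin{equation}\label{eq:offset}
\ip{\Phi u}{\tilde\eta}\le\tfrac18\|\Phi u\|_2^2+12kL_0.
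\end{equation}

Now fix the data, and take any of the targets in the statement, with noise vector $\eta$. We claim that some target in the finite family has
\[
\|\eta-\tilde\eta\|_2^2=O(TC^2\log(2A)/k).
\]
Only the targets $V_v$ need an argument. The random rounding $\tilde v$ of $v$ satisfies, for every $x$,
\[
\E(V_v(x)-V_{\tilde v}(x))^2\le\E\max_a\ip{\phi_{h+1}(x,a)}{v-\tilde v}^2=O(C^2\log(2A)/k).
\]
Use this at $x=x_i'$, and also averaged over $x\sim P_h(\cdot\mid z_i)$. The claimed bound then holds in expectation over $\tilde v$, and hence for some $\tilde v$.

Let $\Delta=\Phi(\hat w-w)$. Averaging \eqref{eq:offset} over the random rounding $u$ of $\hat w-w\in\B(2C)$ gives
\[
\ip\Delta{\tilde\eta}\le\tfrac18\|\Delta\|_2^2+\frac{C^2T}{2k}+12kL_0.
\]
Also $\ip\Delta{\eta-\tilde\eta}\le\frac18\|\Delta\|_2^2+2\|\eta-\tilde\eta\|_2^2$. Approximate optimality of $\hat w$ gives $\|\Delta\|_2^2\le2\ip\Delta\eta+1$. Together these imply
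\[
\|\Delta\|_2^2=O\big(TC^2\log(2A)/k+kL_0\big).
\]
Choose $k=\lceil C\sqrt{T\log(2A)/L_0}\rceil$.
\end{proof}

\section{Convex optimization details}\label{app:opt}

We use two standard results.
\begin{itemize}
\item \emph{The ellipsoid method} \cite[Theorem 2.4]{Bub15}. Suppose a convex body in $\R^p$ has a separation oracle, lies in a given ball of radius $R_1$, and contains a ball of radius $R_0$. Suppose a convex objective is bounded on it by $M$ in absolute value. Then a feasible $\zeta$-minimizer is found with $\poly(p,\log(MR_1/(R_0\zeta)))$ arithmetic operations, separation queries and subgradient queries.
\item \emph{Follow-the-regularized-leader} \cite[Theorem 2.11]{Sha12}. Suppose the losses are convex and $G$-Lipschitz, and the regularizer $\Omega\ge0$ is $\eta$-strongly convex, in the same norm. Then the regret over $n$ rounds against any $u$ in the closed convex domain is at most $\Omega(u)+nG^2/\eta$.
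\end{itemize}
The first result shows that each call to $\Lasso$ takes polynomial time. It remains to treat Line~\ref{line:ftrl}.

\begin{lemma}\label{lem:opt}
Line~\ref{line:ftrl} can be implemented in time $\poly(d,H,T)$ so that, on $\Ev_1\cap\Ev_2$, the following holds in every phase and for every $h\le H-2$. Each $\vt_h^t$ lies in $\K_h$, and for all $\vt\in\K_h$,
\[
\sum_{t=t_0+1}^{t_0+n}\Big(\ip{\phi_h(z_h^t)}{\vt_h^t}_+-\ip{\phi_h(z_h^t)}\vt_+\Big)\le9C\sqrt{n\log(3d)}.
\]
\end{lemma}

\begin{proof}
We have $\|\vt\|_*\le\|\vt\|_1\le e\|\vt\|_*$, so the losses are $e$-Lipschitz in $\|\cdot\|_*$. For $p\in(1,2]$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$. Hence $\Omega$ is $\eta$-strongly convex with $\eta=\sqrt{n/\log(3d)}/C$. Exact minimizers therefore have regret at most $(\frac12+e^2)C\sqrt{n\log(3d)}\le8C\sqrt{n\log(3d)}$.

By strong convexity, a feasible point with objective error $\zeta=\eta/(2e^2n^2)$ is within $1/(en)$ of the exact minimizer in $\|\cdot\|_*$. Using such points adds at most $1$ to the regret on the realized loss sequence.

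To find them, run the ellipsoid method over all the variables $(\vt,(\gamma_z,y_z)_z)$ of \eqref{eq:program}. The constraints are explicit and convex, and they confine the variables to a ball of polynomial radius. On $\Ev_1\cap\Ev_2$, take the point from Lemma~\ref{lem:feasible} and multiply $\vt_h^\star$ by $1-\lambda/20$. Since $\lambda/2\le R_h^\star\le1$, the new point has slack at least $\lambda/4$ in \eqref{eq:pa} and \eqref{eq:pb}. It has slack at least $\alpha$ in \eqref{eq:pc}, and at least $\lambda/20$ in the norm constraint. The constraint functions have polynomial Lipschitz constants near this point, so the feasible region contains a ball of inverse-polynomial radius. We stop the solver after the corresponding number of steps, which also bounds the running time outside $\Ev_1\cap\Ev_2$.
\end{proof}

\section{Details for sparse and decision tree MDPs}\label{app:examples}

\paragraph{Sparse linear MDPs.} In a $k$-sparse linear MDP with bound $B\ge1$ \cite{GMR24}, all $\theta_h$ and $\mu_{h+1}(x)$ are supported on one set $S$ of at most $k$ coordinates. They satisfy $\|\theta_h\|_\infty\le B$ and $\sum_x\|\mu_{h+1}(x)\|_\infty\le B$. So we may take $C=kB$.

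We may also take $\kappa=k$, by the barycentric spanner argument of \cite{AK08}. Among the vectors $\phi_h(z)_S$, choose a basis $(\phi_h(z_i)_S)_i$ of their span whose volume is within a factor $1+\zeta$ of the supremum. By Cramer's rule, every $\phi_h(z)_S$ is a combination of this basis with coefficients at most $1+\zeta$ in absolute value. Hence $\nu_{h+1}\le(1+\zeta)\sum_iP_h(\cdot\mid z_i)$, and letting $\zeta\to0$ gives $\nu_{h+1}(1)\le k$. Thus $C^6\kappa^2=k^8B^6$ in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Let $\varphi:\{0,1\}^N\to[s]$ be the decoder. In a block MDP, rewards depend only on $(\varphi(x),a)$, and
\[
P_h(x'\mid x,a)=\tilde P_h(\varphi(x')\mid\varphi(x),a)\,O_{h+1}(x'\mid\varphi(x'))
\]
for latent transitions $\tilde P_h$ and emission distributions $O_{h+1}$. Following \cite{GMR24}, use one feature $\mathbf 1\{x\text{ satisfies }\mathcal C,\ a=a'\}$ for each action $a'$ and each conjunction $\mathcal C$ of at most $\log_2s$ literals. Then $d\le A(2N+1)^{\log_2s}$.

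The tree has at most $s$ leaves. To each pair of a leaf and an action, assign its next-state distribution as the corresponding coordinate of $\mu_{h+1}$, and its mean reward as that coordinate of $\theta_h$. Set all other coordinates to zero. This represents the MDP with $C=sA$. Finally, $\nu_{h+1}(x')\le O_{h+1}(x'\mid\varphi(x'))$, so we may take $\kappa=s$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
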